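\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Asymptotically Optimal Joint Concentration Inequalities for Long Consecutive Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the counts of $k$ consecutive patterns of length $m$ in a
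uniformly random permutation, each with mean $\mu$. We find the best
exponent $R(y)$ for which every linear combination with unit
Euclidean norm exceeds its mean by $\mu y$ with probability at most
$e^{-\mu R(y)}$. As $m\to\infty$, uniformly in $k$ and in
$0<y\le m!/2$, it is asymptotic to the smallest of $y^2/(2\kappa)$,
$(1+y)\log(1+y)-y$ and $y\log m$. The variance constant $\kappa$ has
order $1+\log k/\log m$, whereas the size biased coupling bound of
Ghosh and I\c{s}lak has a constant of order $km$. The proof rests on
an expansion of the joint moment generating function of all $m!$
counts, with absolute constants. Applications to Pearson's statistic
and to normal approximation are given.
\end{abstract}

\section{Introduction}

This paper determines how much concentration is lost when several
patterns are counted in the same random permutation. Let
$n\ge m\ge3$, and let $\pi$ be uniform on $S_n$. A pattern
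$\tau\in S_m$ occurs at $i$ if $\pi(i),\dots,\pi(i+m-1)$ are in the
same relative order as $\tau(1),\dots,\tau(m)$. If $W_\tau$ is the
number of $i\le N=n-m+1$ at which this happens, then
\[
\E[W_\tau]=\mu=\frac{N}{m!}\qquad\text{for every }\tau\in S_m.
\]
We ask for the best joint tail bound that holds for every family of
$k$ such counts.

Concentration inequalities for pattern counts are a standard
application of size biased couplings. The method was introduced by
Ghosh and Goldstein in \cite{gg1}, applied to one pattern in
\cite{gg2}, and developed further in \cite{ab} and \cite{cgj}. Ghosh
and I\c{s}lak \cite{gi} gave a multivariate version. For $k$ patterns,
counted cyclically, they showed that the standardized counts exceed
the coordinates of a nonnegative vector $\bt$ with probability at most
\begin{equation}\label{form}
\exp\left(-\frac{\|\bt\|_2^2}{2(K_1+K_2\|\bt\|_2)}\right),
\end{equation}
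where $K_1$ has order $km$ and $K_2$ has order $m\sqrt{k/\mu}$.
Splitting the positions into $m$ independent classes, as in Hoeffding
\cite{hoeffding} and Janson \cite{janson}, removes $k$ from these
constants but keeps the factor $m$. General expansions for
$m$-dependent sums, such as Heinrich's \cite{heinrich}, recover the
true variance, but their error terms grow with $m$. For a single
pattern it is known that overlaps are too rare to matter much. See
Perarnau \cite{perarnau} and Elizalde \cite{elizalde} for the
probability of no occurrence, and Crane and DeSalvo \cite{cd} for
Poisson approximation. A family of patterns, however, can be chosen so
that its occurrences come in clumps, and we have not found the cost of
this in the literature. We show that the correct order of $K_1$ is
$1+\log k/\log m$, and that $K_2$ can be taken of order $1/\sqrt\mu$.
For long patterns we find the optimal exponent itself, up to a factor
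tending to one, for deviations of size up to $N/2$.

Section \ref{main} contains the statements, and Section \ref{proofs}
their proofs. In Section \ref{apps} we apply the results to Pearson's
statistic and to normal approximation.

\section{Main results}\label{main}

Some notation is needed first. Vectors are indexed by $S_m$. We write
$\bW=(W_\tau)_{\tau\in S_m}$ and $\bmu=\E[\bW]$, and we let $\Sigma_n$
be the covariance matrix of $\bW$ divided by $\mu$. Its limit as
$n\to\infty$ is $\Sigma_\infty$. For $1\le k\le m!$, let
$\mathcal A_k$ be the set of real vectors $\ba$ with $\|\ba\|_2=1$
and at most $k$ nonzero coordinates. Put
\[
\kappa_{m,k}=\max_{\ba\in\mathcal A_k}\ba^t\Sigma_\infty\ba,\qquad
R_{m,k}(y)=\inf_{n\ge m}\ \inf_{\ba\in\mathcal A_k}\
-\frac1\mu\log\PP\big(\ba^t(\bW-\bmu)\ge\mu y\big).
\]
Thus $R_{m,k}(y)$ is the best exponent that is valid for every $n$ and
every choice of $k$ patterns and weights. Finally, let
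\[
\phi(x)=e^x-1-x,\qquad h(y)=(1+y)\log(1+y)-y .
\]
The letters $c$ and $C$ denote positive absolute constants, and the
constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to
$m\to\infty$.

\begin{theorem}\label{exponent}
As $m\to\infty$, uniformly in $1\le k\le m!$ and $0<y\le m!/2$,
\[
R_{m,k}(y)=(1+o(1))\min\left\{\frac{y^2}{2\kappa_{m,k}},\ h(y),\
y\log m\right\}.
\]
\end{theorem}

The first term comes from the weights with the largest variance, the
second from isolated copies of one pattern, and the third from long
increasing runs. The number of patterns enters only through
$\kappa_{m,k}$, which climbs a staircase as $k$ passes the powers of
$m$.

\begin{theorem}\label{stairs}
For all $m\ge3$ and $1\le k\le m!$,
\[
c\left(1+\frac{\log k}{\log m}\right)\le\kappa_{m,k}\le
C\left(1+\frac{\log k}{\log m}\right),
\]
and the upper bound also holds for $\ba^t\Sigma_n\ba$ whenever
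$\ba\in\mathcal A_k$ and $n\ge m$. Moreover, let $m\to\infty$ and
$k=k(m)$.
\begin{itemize}
\item[i.] If $J\ge1$ is a fixed integer and $Jm^{J-1}\le k=o(m^J)$,
then $\kappa_{m,k}\to J$.
\item[ii.] If $\log k/\log m\to\infty$, then
$\kappa_{m,k}=(1+o(1))\log k/\log m$.
\end{itemize}
\end{theorem}

Theorem \ref{exponent} is deduced from a two-sided estimate for
\[
\Lambda_n(\bth)=\frac1\mu\log\E\big[e^{\bth^t(\bW-\bmu)}\big].
\]
The estimate says that $\bW$ behaves like a vector of independent
Poisson variables, apart from a quadratic correction for the
covariance. It involves all $m!$ patterns at once.

\begin{theorem}\label{expansion}
Let $n\ge m\ge3$. For $\bth\in\mathbb C^{S_m}$ put
\[
\Phi=\sum_\tau|\phi(\theta_\tau)|,\qquad
\delta=\frac{\|\bth\|_2}{\sqrt m}+\frac\Phi m .
\]
If $\delta\le c$, then $\E[e^{\bth^t\bW}]\ne0$ and
\[
\left|\Lambda_n(\bth)-\sum_\tau\phi(\theta_\tau)
-\frac12\bth^t(\Sigma_n-I)\bth\right|
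\le C\delta\big(\|\bth\|_2^2+\Phi\big)
\]
for a choice of the logarithm that is real when $\bth$ is real.
\end{theorem}

Taking $\bth$ small gives an inequality of the form (\ref{form}) for
every pattern length.

\begin{corollary}\label{bernstein}
Let $n\ge m\ge3$, let $\ba\neq\mathbf 0$ be real, and let
$v\ge\max\{\Var(\ba^t\bW),\mu\|\ba\|_2^2/6\}$. Then for $t\ge0$,
\[
\PP\big(\ba^t(\bW-\bmu)\ge t\big)\le
\exp\left(-\frac{t^2}{2(v+C\|\ba\|_2t)}\right).
\]
In particular, let $\tau_1,\dots,\tau_k$ be distinct, let
$\sigma_i^2=\Var(W_{\tau_i})$, and let $t_1,\dots,t_k\ge0$. The
probability that $(W_{\tau_i}-\mu)/\sigma_i\ge t_i$ for all $i$ is at
most (\ref{form}), where $K_2=C/\sqrt\mu$ and $K_1$ is the largest
eigenvalue of the correlation matrix of the $k$ counts. This
eigenvalue is at most $C(1+\log k/\log m)$.
\end{corollary}

As in \cite{gi}, the lower tail is Gaussian throughout when the
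weights are nonnegative.

\begin{proposition}\label{lower}
As $m\to\infty$, uniformly in $n$, $k$, $t\ge0$ and nonnegative
$\ba\in\mathcal A_k$,
\[
\PP\big(\ba^t(\bW-\bmu)\le-t\big)\le
\exp\left(-\frac{t^2}{(2+o(1))\kappa_{m,k}\,\mu}\right).
\]
\end{proposition}

\begin{remark}
In \cite{gg2} and \cite{gi} positions are taken modulo $n$. If
$\bW^\circ$ is the vector of cyclic counts, then $(N/n)\bW^\circ$ is
the average of $\bW$ over the $n$ rotations of $\pi$. By Jensen's
inequality its moment generating function is at most that of $\bW$.
The tail bounds above therefore remain true with $(N/n)\bW^\circ$ in
place of $\bW$, all constants being unchanged.
\end{remark}

\begin{remark}
The exponent in Theorem \ref{exponent} is also asymptotically optimal
for orthant events $\{W_\tau-\mu\ge t_\tau\text{ for all }\tau\in\Pi\}$
with $|\Pi|\le k$, $t_\tau\ge0$ and $\|\bt\|_2\ge\mu y$. Each of these
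lies in one of our half spaces. Conversely, the examples in the proof
have nonnegative weights and $n\to\infty$. Such a half space event is
covered by at most $(n+1)^k$ of the orthant events, one for each value
of the $k$ counts, and this factor does not affect the exponent.
\end{remark}

\begin{remark}
If $k/m^J$ tends to a number in $(0,J+1)$, then Theorem \ref{stairs}
and monotonicity in $k$ place the limit points of $\kappa_{m,k}$ in
$[J,J+1]$. We do not determine them. Theorem \ref{exponent} holds in
these windows as well.
\end{remark}

\section{Proofs}\label{proofs}

We realize $\pi$ as the relative order of independent uniform
variables $X_1,\dots,X_n$. Window $i$ is the set $\{i,\dots,i+m-1\}$,
and $\xi_i\in S_m$ is the pattern seen in it. Throughout,
\[
\alpha=\frac4{m+2}\le\frac45 .
\]
The first lemma says that, beyond the first window, each index covered
by prescribed patterns costs a factor $\alpha$. The count of
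interleavings in its proof is the one used for two overlapping
occurrences in \cite[Lemma 10]{perarnau}.

\begin{lemma}\label{windows}
Suppose that the union of the distinct windows $i_1,\dots,i_r$ has $L$
elements. Then for all nonnegative functions $f_1,\dots,f_r$ on $S_m$,
\[
\E\prod_{j=1}^rf_j(\xi_{i_j})\le
\frac{\alpha^{L-m}}{m!}\prod_{j=1}^r\sum_\tau f_j(\tau).
\]
\end{lemma}

\begin{proof}
By linearity it suffices to bound the probability $P$ that each window
shows a prescribed pattern. Discarding windows can only increase $P$,
so we may assume that no window lies in the union of the others. The
case $r=1$ is clear. Let $r\ge2$, and number the windows from left to
right. Those with odd numbers are then pairwise disjoint, and so are
those with even numbers.

Call an index shared if it lies in two windows, and let $b_j$ be the
number of indices of the $j$th window that are not shared. Then
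$L=\sum_j(m+b_j)/2$. Let $g_j$ be the conditional probability of the
$j$th pattern given the shared variables. Conditional independence
gives $P=\E\prod_jg_j$. The Cauchy--Schwarz inequality, applied to the
odd and even factors, gives $P\le\prod_j(\E g_j^2)^{1/2}$.

Write $b=b_j$. Then $\E g_j^2$ is the probability that $m-b$ shared
variables form the prescribed pattern with each of two independent
sets of $b$ further variables. An ordering of the $m+b$ variables with
this property is determined by the way the two sets interleave. Hence
\[
\E g_j^2\le\frac{\binom{2b}{b}}{(m+b)!}
=\frac1{m!}\prod_{l=1}^{b}\frac{4l-2}{l(m+l)}\le\frac{\alpha^b}{m!},
\]
and so $P\le\alpha^L(m!\,\alpha^m)^{-r/2}$. It remains to note that
$m!\,\alpha^m\ge1$. This is checked directly for $m=3,4$, and follows
from $m!\ge(m/e)^m$ for $m\ge5$.
\end{proof}

For $0<|j|<m$ let $T_j(\sigma,\tau)=\PP(\xi_{i+j}=\tau\mid\xi_i=\sigma)$,
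and let $Q$ be the matrix with all entries equal to $1/m!$. Disjoint
windows are independent, so
\begin{equation}\label{cov}
\Sigma_n=I-Q+\sum_{0<|j|<m}\left(1-\frac{|j|}N\right)_+(T_j-Q).
\end{equation}
In particular the diagonal entries of $\Sigma_n$ are at least
$1-(2m-1)/m!\ge1/6$. By Lemma \ref{windows}, the entries of $T_j$ are
at most $\alpha^{|j|}$. Its rows sum to one, so they have Euclidean
norm at most $\alpha^{|j|/2}$. Summing over $j$, we obtain for all
complex vectors $\mathbf x$ and $\mathbf z$
\begin{equation}\label{offdiag}
|\mathbf x^t(\Sigma_n-I)\mathbf z|\le
C\|\mathbf x\|_1\min\left\{\frac{\|\mathbf z\|_1}{m},
\frac{\|\mathbf z\|_2}{\sqrt m}\right\}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{stairs}.}
Let $\ba\in\mathcal A_k$ and $Y_i=a_{\xi_i}$. Then
$\Var(Y_i)\le1/m!$. Since $\|\ba\|_1^2\le k$, Lemma \ref{windows}
gives $\Cov(Y_i,Y_{i+j})\le k\alpha^j/m!$ for $0<j<m$, and the
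covariance is zero for $j\ge m$. Split $\ba^t\bW=\sum_iY_i$ according
to the residue of $i$ modulo an integer $J\ge1$. The variance of a sum
of $J$ terms is at most $J$ times the sum of their variances. This,
and the same argument with $J=m$, give
\begin{equation}\label{varupper}
\ba^t\Sigma_n\ba\le\min\{J(1+10k\alpha^J),\ m\}.
\end{equation}
The upper bound in part i follows at once. The other upper bounds
follow by taking $J=\lceil\log k/\log(1/\alpha)\rceil+1$.

For the lower bounds, let $\kappa^+$ be the maximum of
$\ba^t\Sigma_\infty\ba$ over nonnegative $\ba\in\mathcal A_k$. Suppose
that $\ell=m-J+1\ge4$ and $k\ge Jm^{J-1}$. Let $a_\tau$ be the number
of occurrences of $12\cdots\ell$ in $\tau$. At most
$Jm!/\ell!\le k$ of these numbers are nonzero. Up to an error that is
bounded in $n$, the sum $\ba^t\bW$ is $J$ times the number of
occurrences of $12\cdots\ell$ in $\pi$. Therefore
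\[
\frac{\ba^t\Sigma_\infty\ba}{m!}
=J^2\left(\frac1{\ell!}+2\sum_{j=1}^{\ell-1}\frac1{(\ell+j)!}
-\frac{2\ell-1}{(\ell!)^2}\right)\ge\frac{J^2}{\ell!}.
\]
On the other hand, $\|\ba\|_2^2/m!$ is the second moment of $a_\tau$
for a uniform $\tau$. Since $\sum_{j\ge1}\ell!/(\ell+j)!\le1/\ell$, it
is at most $(J/\ell!)(1+2/\ell+J/\ell!)$. Normalizing $\ba$, we get
\begin{equation}\label{varlower}
\kappa_{m,k}\ge\kappa^+\ge\frac{J}{1+2/\ell+J/\ell!}.
\end{equation}
This proves part i. If $k\ge m$ and $m$ is large, we may take
$J=\lfloor\log k/\log m\rfloor$. Indeed $Jm^{J-1}\le m^J\le k$, and
$k\le m!$ gives $\ell\ge(1-o(1))m/\log m$. The right side of
(\ref{varlower}) is then $(1-o(1))J$. This proves part ii and, together
with $\kappa^+\ge1/6$, the general lower bound. \hfill$\square$

\medskip
We record a consequence. If $k\le m!/m^2$ and $\ba\in\mathcal A_k$,
then (\ref{cov}) gives
\begin{equation}\label{pairs}
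\ba^t\Sigma_n\ba\le1+\sum_{0<|j|<m}|\ba|^tT_j|\ba|\le\kappa^++\frac2m,
\end{equation}
where $|\ba|=(|a_\tau|)_\tau$. If $k>m!/m^2$, then
$\kappa^+=(1+o(1))m$ by (\ref{varupper}) and (\ref{varlower}), while
$\ba^t\Sigma_n\ba\le m$. So, uniformly in $n$, $k$ and
$\ba\in\mathcal A_k$,
\begin{equation}\label{alln}
\ba^t\Sigma_n\ba\le(1+o(1))\kappa_{m,k}\qquad\text{and}\qquad
\kappa^+=(1+o(1))\kappa_{m,k}.
\end{equation}

We now prepare for Theorem \ref{expansion}, which uses the cluster
method of Goulden and Jackson \cite{gj}; see \cite{en} for its use
with permutations. Fix $\bth$ and put
\[
\rho=\|\bth\|_2,\qquad M=\rho^2+\Phi,\qquad
u_\tau=e^{\theta_\tau}-1,\qquad U_i=u_{\xi_i}.
\]
A \emph{cluster} is a set $i_0<\dots<i_r$ whose consecutive elements
differ by less than $m$. Its span is $i_r-i_0$, and its weight is
$\E[U_{i_0}\cdots U_{i_r}]$. Let $w_d$ be the total weight of the
clusters of span $d$ with a given first element. Let $w_d'$ be the
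part of this sum that comes from clusters with at least three
elements. The next lemma shows that these clusters are negligible
however many patterns are involved.

\begin{lemma}\label{clusters}
If $\delta\le1/400$, then $\sum_d1.01^d|w_d'|\le C\delta M/m!$.
\end{lemma}

\begin{proof}
We have $|u_\tau|\le f(\tau)+g(\tau)$, where
$f(\tau)=|\phi(\theta_\tau)|$ and $g(\tau)=|\theta_\tau|$. Note that
$\alpha\Phi$ and $\sqrt\alpha\,\rho$ are at most $4\delta$. Fix a
cluster with $r\ge2$ and span $d$. The absolute value of its weight is
at most the sum of the $2^{r+1}$ numbers
\[
A=\E\Big[\prod_{i\in F}f(\xi_i)\prod_{i\in G}g(\xi_i)\Big],
\]
where $F$ is a subset of the cluster and $G$ is its complement.

Suppose that $F\ne\emptyset$. The windows in $F$ cover at least
$m+|F|-1$ indices, and those of the whole cluster cover $m+d$. The
Cauchy--Schwarz inequality and Lemma \ref{windows} give
\begin{align*}
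A&\le\Big(\E\prod_{F}f(\xi_i)\Big)^{1/2}
\Big(\E\prod_Ff(\xi_i)\prod_Gg(\xi_i)^2\Big)^{1/2}\\
&\le\frac\Phi{m!}(\alpha\Phi)^{|F|-1}(\sqrt\alpha\,\rho)^{|G|}
\alpha^{(d-r)/2}.
\end{align*}
If $F=\emptyset$, use the Cauchy--Schwarz inequality to separate the
window $i_1$ from the others. Since $2\le i_2-i_0\le2m-2$, the others
cover
\[
m+\min\{i_2-i_0,m\}+i_r-i_2\ge m+r+\frac{d-r}2
\]
indices. Hence $A\le\rho^{r+1}\alpha^{r/2}\alpha^{(d-r)/4}/m!$.

In both cases $A\le(M/m!)(4\delta)^{r-1}\alpha^{(d-r)/4}$. We now sum
over the $r$ gaps of the cluster, using
$\sum_{j\ge1}1.01^j\alpha^{(j-1)/4}\le25$. This gives
\[
\sum_d1.01^d|w_d'|\le\frac M{m!}\sum_{r\ge2}2^{r+1}25^r(4\delta)^{r-1}
=\frac{100M}{m!}\sum_{r\ge2}(200\delta)^{r-1}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{expansion}.}
Let $Z_i=\E\prod_{j=1}^i(1+U_j)$, with $Z_i=1$ for $i\le0$. Then
$Z_N=\E[e^{\bth^t\bW}]$. Expand the product, and in each term that
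contains $U_i$ separate the maximal cluster ending at $i$. By
independence,
\begin{equation}\label{renewal}
Z_i=Z_{i-1}+\sum_{d=0}^{i-1}w_dZ_{i-m-d}.
\end{equation}
We estimate the successive ratios in this recurrence, in the manner of
\cite{heinrich}.

Put $x=\sqrt{2mM/m!}$. Since $\Phi\le m$, we have
$\E|U_1|^2\le2(\rho^2+\Phi^2)/m!\le x^2$. Thus $w_0=\E[U_1]$ satisfies
$|w_0|\le x$. For $0<d<m$ the number $w_d-w_d'=\E[U_1U_{1+d}]$ has
absolute value at most $x^2$, and for $d\ge m$ we have $w_d=w_d'$.

Next, $\Phi\le m\rho^2$. This follows from $\Phi\le m$ if $\rho\ge1$,
and from $\Phi\le\phi(\rho)\le\rho^2$ otherwise. Hence
$M\le2m^2\delta^2$, and therefore
\begin{equation}\label{small}
m^3x=O(\delta),\qquad m^2x^3=O(\delta M/m!).
\end{equation}

We claim that $Z_i=e^{z_i}Z_{i-1}$ with $|z_i|\le2x$, where $z_i=0$
for $i\le0$. Suppose that this holds for all indices below some
$i\ge1$. Then (\ref{renewal}) reads
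\begin{equation}\label{ratio}
\frac{Z_i}{Z_{i-1}}=1+\sum_{d=0}^{i-1}w_de^{-S_d},\qquad
S_d=z_{i-1}+\dots+z_{i-m-d+1}.
\end{equation}
Here $|S_d|\le2x(m+d)$, so $|e^{-S_d}|\le2\cdot1.01^d$ if $c$ is small
enough. By Lemma \ref{clusters}, the right side of (\ref{ratio}) is
$1+w_0+O(mx^2)$. Its principal logarithm is
\begin{equation}\label{first}
z_i=w_0+O(mx^2).
\end{equation}
By (\ref{small}), this gives $|z_i|\le2x$ if $c$ is small enough, and
the claim follows.

Now insert (\ref{first}) into (\ref{ratio}). With
$l=\min\{m-1,i-1\}$ we have $S_0=lw_0+O(m^2x^2)$, and so
\[
\frac{Z_i}{Z_{i-1}}=1+w_0-lw_0^2+\sum_{d=1}^{l}\E[U_iU_{i-d}]
+O\left(m^2x^3+\frac{\delta M}{m!}\right).
\]
Taking logarithms and using (\ref{small}), we get
\[
z_i=w_0-\frac{w_0^2}2+\sum_{j=1}^{i-1}\big(\E[U_iU_j]-w_0^2\big)
+O\left(\frac{\delta M}{m!}\right).
\]
Summing over $1\le i\le N$ gives
\[
\log Z_N=\mu\sum_\tau u_\tau+\frac\mu2\,\bu^t(\Sigma_n-I)\bu
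+O(\mu\delta M).
\]
Finally, $u_\tau-\theta_\tau=\phi(\theta_\tau)$, so
$\|\bu-\bth\|_1=\Phi$. By (\ref{offdiag}), replacing $\bu$ by $\bth$
changes $\bu^t(\Sigma_n-I)\bu$ by
$O(\Phi\rho/\sqrt m+\Phi^2/m)=O(\delta\Phi)$. Subtracting
$\mu\sum_\tau\theta_\tau$ completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{bernstein}.}
By Theorem \ref{expansion},
\begin{equation}\label{cubic}
\Lambda_n(\bth)=\tfrac12\bth^t\Sigma_n\bth+O(\|\bth\|_2^3)
\qquad\text{for }\|\bth\|_2\le c.
\end{equation}
We may assume that $\|\ba\|_2=1$, so that $\mu\le6v$. If $C$ is large,
then (\ref{cubic}) gives $\mu\Lambda_n(s\ba)\le vs^2/(2(1-Cs))$ for
$0\le s<1/C$. Apply Markov's inequality with $s=t/(v+Ct)$.

For the second statement we may assume that $\bt\ne\mathbf0$. Take
$a_{\tau_i}=t_i/(\sigma_i\|\bt\|_2)$, with all other coordinates zero.
The event in question implies $\ba^t(\bW-\bmu)\ge\|\bt\|_2$. Since
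$\sigma_i^2\ge\mu/6$, we have $\|\ba\|_2^2\le6/\mu$. As
$\Var(\ba^t\bW)\le K_1$ and $K_1\ge1$, we may take $v=K_1$. The bound
on $K_1$ follows from Theorem \ref{stairs} and $\sigma_i^2\ge\mu/6$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{exponent}.}
Write $\kappa=\kappa_{m,k}$ and $s_m=\log m-\log\log m$, and let
$\Psi(y)$ be the minimum in the statement. The function $\Psi$ is
increasing and $\Psi(y)/y^2$ is nonincreasing. It follows that
\begin{equation}\label{subadd}
\Psi(y_1)+\Psi(y_2)\ge\Psi\Big(\sqrt{y_1^2+y_2^2}\Big)
\qquad\text{for }y_1,y_2\ge0.
\end{equation}
Below, $\eta$ denotes a positive quantity that depends only on $m$ and
tends to zero.

Given $\ba\in\mathcal A_k$, write $\ba=\ba'+\ba''$, where $\ba'$ keeps
the coordinates of absolute value greater than $m^{-1/4}$. Put
$p=\|\ba'\|_2$. Since $\|\ba'\|_1\le m^{1/4}$, inequality
(\ref{offdiag}) gives
\begin{equation}\label{split}
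\ba^t(\Sigma_n-I)\ba=(\ba'')^t(\Sigma_n-I)\ba''+O(m^{-1/4}).
\end{equation}

We first show that $R_{m,k}(y)\ge(1-o(1))\Psi(y)$. Let
$0\le s\le\min\{s_m/p,\log^2m\}$, where $s_m/0=\infty$. The power
series of $\phi$ shows that
\[
\sum_\tau\phi(sa'_\tau)\le\phi(ps)\le\frac m{\log m},\qquad
\sum_\tau\phi(sa''_\tau)=(1+o(1))\frac{s^2(1-p^2)}2 .
\]
So Theorem \ref{expansion} applies to $\bth=s\ba$ with $\delta=o(1)$.
Combining it with (\ref{split}), (\ref{alln}) and $\kappa\ge1/6$, we
obtain
\[
\Lambda_n(s\ba)\le(1+\eta)H(s),\qquad
H(s)=\phi(ps)+\frac{\kappa q^2s^2}2,\qquad q=\sqrt{1-p^2+\eta}.
\]
Put $y_0=y/(1+\eta)$. By Markov's inequality it suffices to find an
admissible $s$ with $sy_0-H(s)\ge(1-o(1))\Psi(y)$. Let $s^*$ solve
$H'(s^*)=y_0$, and take $s=\min\{s^*,s_m/p,\log^2m\}$.

Since $H'$ is convex and vanishes at zero,
$H(s)\le sH'(s)/2\le sy_0/2$. If $s=\log^2m$, this already gives
$sy_0-H(s)\ge y\log m\ge\Psi(y)$ for large $m$. Otherwise put
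$y_2=\kappa qs$, and define $y_1$ by $py_1+qy_2=y_0$. If $p=0$, then
$s=s^*$ and we take $y_1=0$. We have $y_1\ge e^{ps}-1$, with equality
when $s=s^*$, and
\[
sy_0-H(s)=\big[psy_1-\phi(ps)\big]+\frac{y_2^2}{2\kappa}.
\]
If $s=s^*$, the bracket equals $h(y_1)$. If $ps=s_m$, it is at least
$(s_m-1)y_1=(1-o(1))y_1\log m$. In either case
$sy_0-H(s)\ge(1-o(1))(\Psi(y_1)+\Psi(y_2))$. The Cauchy--Schwarz
inequality gives $y_1^2+y_2^2\ge y_0^2/(1+\eta)$, and (\ref{subadd})
finishes this half of the proof.

\smallskip
We turn to the reverse inequality. Put $\bar y=(1+1/m)y$. Let $\ba$ be
nonnegative, with at most $k$ nonzero coordinates and
$0<\|\ba\|_2\le1$. We claim that, for all sufficiently large $n_0$,
\begin{equation}\label{cramer}
R_{m,k}(y)\le\sup_{s\ge0}\{s\bar y-\Lambda_{n_0}(s\ba)\}.
\end{equation}
To see this, take $n=\ell n_0$ and cut $X_1,\dots,X_n$ into $\ell$
pieces of length $n_0$. Let $\mu_0=(n_0-m+1)/m!$. The windows inside
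the pieces contribute to $\ba^t(\bW-\bmu)$ a sum of $\ell$ bounded,
centered, independent and identically distributed variables. There are
fewer than $\ell m$ other windows, and each contributes at least $-1$.
If $n_0$ is so large that $\mu_0\bar y-m\ge yn_0/m!$, then
$\ba^t(\bW-\bmu)\ge\mu y$ whenever the independent sum is at least
$\ell\mu_0\bar y$. By Cram\'er's theorem \cite[Section 2.2]{dz}, the
logarithm of the probability of the latter event, divided by
$-\ell\mu_0$, tends to the right side of (\ref{cramer}) as
$\ell\to\infty$. Since $\mu\ge\ell\mu_0$, and normalizing $\ba$ only
enlarges the event, the claim follows.

The function in braces in (\ref{cramer}) is concave and vanishes at
zero. If it is nonpositive at some $\bar s>0$, the supremum may
therefore be restricted to $[0,\bar s]$. We use three examples.

\emph{One pattern.} Let $y\le m/\log^3m$, and let $\ba$ be a coordinate
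vector. By Theorem \ref{expansion} and (\ref{offdiag}),
$\Lambda_{n_0}(s\ba)\ge(1-\eta)\phi(s)$ on $[0,s_m]$. Since
$\phi(s_m)=(1+o(1))m/\log m$, we may take $\bar s=s_m$. As $h(y)/y^2$
is nonincreasing, we obtain
\[
R_{m,k}(y)\le(1-\eta)\,h\Big(\frac{\bar y}{1-\eta}\Big)\le(1+o(1))h(y).
\]
In this range $h(y)\le y\log(1+y)\le y\log m$.

\emph{Long runs.} Let $m/\log^3m<y\le m!/2$, and put
$r=\lceil m\log m\rceil$ and $L=m-1+r$. An increasing block of length
$L$ contains $r$ occurrences of $12\cdots m$. For large $m$ and $n$
there is room for $\lceil(1+y)\mu/r\rceil$ disjoint blocks of this
length. They are increasing independently, each with probability
$1/L!$. Letting $n\to\infty$, we get
\[
R_{m,k}(y)\le\frac{(1+y)\log L!}{r}=(1+o(1))\,y\log m.
\]
In this range $h(y)\ge(1-o(1))y\log m$. Together, the first two
examples show that $R_{m,k}(y)\le(1+o(1))\min\{h(y),y\log m\}$.

\emph{Largest variance.} It remains to treat those $y$ for which
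$\Psi(y)=y^2/(2\kappa)$. They satisfy $y\le2\kappa\log m$ and
$y\le2\kappa\log(1+y)$. Let $\ba\in\mathcal A_k$ be nonnegative and
attain $\kappa^+$. We have $\phi(x)\ge x^2/2$ for $x\ge0$. So Theorem
\ref{expansion} and (\ref{alln}) give, for large $n_0$,
\begin{equation}\label{gauss}
\Lambda_{n_0}(s\ba)\ge(1-\eta)\kappa s^2/2
\end{equation}
on $[0,s_m]$. Put $\bar s=2\bar y/((1-\eta)\kappa)$. If
$\kappa\le m^{1/5}$, then for large $m$
\[
\bar s\le(4+o(1))\log(1+2m^{1/5}\log m)\le s_m .
\]
If $\kappa>m^{1/5}$, replace $\ba$ by $\ba''$. By (\ref{split}), this
lowers $\ba^t\Sigma_{n_0}\ba$ by at most $1+o(1)=o(\kappa)$. For the
new vector $\delta=o(1)$ whenever $s\le5\log m$. After enlarging
$\eta$, inequality (\ref{gauss}) holds on $[0,5\log m]$, and this
interval contains $\bar s$. In both cases (\ref{cramer}) gives
$R_{m,k}(y)\le\bar y^2/(2(1-\eta)\kappa)$, as required.
\hfill$\square$

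\medskip
\noindent\textbf{Proof of Proposition \ref{lower}.}
It suffices to show that
$\Lambda_n(-s\ba)\le(1+o(1))\kappa_{m,k}s^2/2$ for all $s\ge0$. Suppose
first that $k>m!/m^2$, so that $\kappa_{m,k}=(1+o(1))m$. H\"older's
inequality over the $m$ residue classes of windows gives
\[
\Lambda_n(-s\ba)\le\frac1m\sum_\tau\phi(-msa_\tau)\le\frac{ms^2}2 .
\]

For $k\le m!/m^2$ we argue as for the local lemma and Suen's
inequality; compare \cite{perarnau}. Let
$V_i=1-e^{-sa_{\xi_i}}\in[0,1]$ and $\nu=\E[V_1]\le m^{-2}$. Let
$Z_i=\E\prod_{j=1}^i(1-V_j)$, which is nonincreasing in $i$. From
$Z_i\ge Z_{i-1}-\nu Z_{i-m}$, induction gives $Z_i\ge(1-2\nu)Z_{i-1}$
for large $m$. Hence $Z_{i-2m}\le(1+o(1))Z_{i-1}$. Now apply
$\prod(1-V_j)\ge1-\sum V_j$ to the earlier windows that overlap window
$i$. This gives
\begin{align*}
Z_i&\le Z_{i-1}-\nu Z_{i-m}+\sum_{j=1}^{m-1}\E[V_1V_{1+j}]\,Z_{i-m-j}\\
&\le Z_{i-1}\exp\Big(-\nu+(1+o(1))\sum_{j=1}^{m-1}\E[V_1V_{1+j}]\Big).
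\end{align*}
Since $V_i\le sa_{\xi_i}$, inequality (\ref{pairs}) bounds the last
sum by $s^2(\kappa^+-1+2/m)/(2\,m!)$. Also
$s\sum_\tau a_\tau-m!\,\nu\le s^2/2$. Multiplying over $i\le N$
completes the proof. \hfill$\square$

\section{Two applications}\label{apps}

Both applications rest on (\ref{cubic}), and hold for all
$n\ge m\ge3$.

\subsection{Pearson's statistic}

To test a sequence for randomness with a set $\Pi$ of $k$ patterns,
one may use
\[
\chi^2=\sum_{\tau\in\Pi}\frac{(W_\tau-\mu)^2}{\mu}.
\]
Let $\Sigma$ be the block of $\Sigma_n$ indexed by $\Pi$, and let
$\lambda$ be its largest eigenvalue. By (\ref{offdiag}) and Theorem
\ref{stairs}, we have $\E[\chi^2]=k(1+O(1/m))$ and
$\lambda\le C(1+\log k/\log m)$. For a fixed confidence level, the
following Gaussian type bound applies as soon as $\mu$ is a large
multiple of $\sqrt k$, whatever the pattern length.

\begin{theorem}
If $0<\varepsilon\le1$, $x>0$ and $x+\sqrt{kx}\le c\varepsilon^2\mu$,
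then
\[
\PP\Big(\chi>\sqrt{\E[\chi^2]+\varepsilon k}
+\sqrt{2(\lambda+\varepsilon)x}\Big)\le2e^{-x}.
\]
\end{theorem}

\begin{proof}
We use a known Gaussian averaging argument; compare \cite{sz} and
\cite{zhiv}. Let $\mathbf Y=((W_\tau-\mu)/\sqrt\mu)_{\tau\in\Pi}$, so
that $\chi=\|\mathbf Y\|_2$. Put $S=\Sigma+\varepsilon I$ and
$T=\operatorname{tr}S=\E[\chi^2]+\varepsilon k$. By (\ref{cubic}),
there is an absolute constant $c_1>0$ such that
$\E[e^{\mathbf g^t\mathbf Y}]\le e^{\mathbf g^tS\mathbf g/2}$ whenever
$\|\mathbf g\|_2\le r=c_1\varepsilon\sqrt\mu$.

Put $s=\sqrt{2x/(\lambda+\varepsilon)}$ and $b^2=s/\sqrt T$. Let
$\gamma$ be the centered normal law on $\mathbb R^\Pi$ with covariance
$b^2I$, and let
\[
F=\int_{\|\mathbf g\|_2\le r}
\exp\big(\mathbf g^t\mathbf Y-\tfrac12\mathbf g^tS\mathbf g\big)
\,d\gamma(\mathbf g).
\]
Then $\E[F]\le1$, so $2F\le e^x$ with probability at least $1-2e^{-x}$.

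Choose a unit vector $\mathbf e$ with $\mathbf e^t\mathbf Y=\chi$.
Substitute $\mathbf g=s\mathbf e+\mathbf z$, and keep only
$\|\mathbf z\|_2\le b\sqrt{2k}$. Since $\lambda\ge1/6$ and $T\ge k/6$,
we have $(s+b\sqrt{2k})^2\le C(x+\sqrt{kx})\le r^2$, so these points
lie in the domain of integration. The ball of allowed $\mathbf z$ has
$\gamma$-measure at least $1/2$. Conditioned on this ball, $\mathbf z$
has mean zero and covariance at most $b^2I$. Jensen's inequality gives
\[
\log(2F)\ge s\chi-\frac{(\lambda+\varepsilon)s^2}2-\frac{b^2T}2
-\frac{s^2}{2b^2}=s\big(\chi-\sqrt T\big)-x .
\]
Thus $2F\le e^x$ implies $\chi\le\sqrt T+2x/s$, which is the claim.
\end{proof}

\subsection{Normal approximation}

For one pattern count, the Berry--Esseen bound of Chen and Shao
\cite{cs} for $m$-dependent sums has order $m^2/\sqrt\mu$. The next
theorem removes the factor $m^2$, and applies to linear combinations
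of any number of counts.

\begin{theorem}
Let $\ba$ be real with $\|\ba\|_2=1$, suppose that
$V=\Var(\ba^t\bW)>0$, and let $Z$ be standard normal. Then
\[
\sup_x\left|\PP\left(\frac{\ba^t(\bW-\bmu)}{\sqrt V}\le x\right)
-\PP(Z\le x)\right|\le\frac{C\max\{V,\mu\}}{V^{3/2}}.
\]
The right side is $O(\mu^{-1/2})$ for a single pattern, and for every
nonnegative $\ba\in\mathcal A_k$ with $k\le m!/(4m)$.
\end{theorem}

\begin{proof}
Put $D=\max\{V,\mu\}/V^{3/2}$, and let $\psi$ be the characteristic
function of the standardized sum. For $|t|\le c/D$, with $c$ small,
we may apply (\ref{cubic}) to $\bth=\mathrm{i}t\ba/\sqrt V$. It gives
$|\log\psi(t)+t^2/2|\le CD|t|^3\le t^2/4$, and hence
$|\psi(t)-e^{-t^2/2}|\le CD|t|^3e^{-t^2/4}$. Esseen's smoothing
inequality \cite[Chapter XVI]{feller} bounds the distance in the
theorem by
\[
C\int_{|t|\le c/D}\frac{|\psi(t)-e^{-t^2/2}|}{|t|}\,dt+CD=O(D).
\]
In the two special cases, (\ref{cov}) gives $V\ge\mu/6$ and
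$V\ge\mu/2$, respectively.
\end{proof}

\end{document}
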